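\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the Plancherel-Rotach formula for average characteristic polynomials of products of Ginibre random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} A short and self-contained proof is given of Neuschel's Plancherel-Rotach formula for the average characteristic polynomials of products of complex Ginibre matrices, where the number of factors and the differences of the dimensions are fixed. The polynomials are written as Fourier coefficients of the exponential of a trigonometric polynomial. The global estimate of the integrand then comes from completing a square, and the local contribution is a product of one-dimensional Gaussian integrals. The remainder is shown to be \(O(n^{-1/2})\) relative to the amplitude, uniformly on compact subsets of the open interval of oscillation. The Fuss-Catalan law for the zeros is recovered as a consequence.

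\section{Introduction}

Products of Gaussian matrices are among the random matrix models whose singular values can be described exactly in every finite dimension (see, e.g., \cite{AIK}, \cite{KZ}). Fix \(r\in\mathbb{N}\) and \(\nu_1,\ldots,\nu_r\in\mathbb{N}_0\), and put \(\nu_0=0\) and \(|\nu|=\nu_1+\ldots+\nu_r\). Let \(Y=X_r\cdots X_1\), where the \(X_j\) are independent complex Ginibre matrices of size \((n+\nu_j)\times(n+\nu_{j-1})\). By \cite{AIK} and \cite{KZ}, the average characteristic polynomial of \(Y^{\ast}Y\) is a constant multiple of
\begin{equation}\label{DefF}
F_n(x)=\sum_{k=0}^n\binom{n}{k}\frac{(-x)^k}{(k+\nu_1)!\cdots(k+\nu_r)!}.
\end{equation}
For \(r=1\) these are multiples of the Laguerre polynomials. Neuschel \cite[Theorem 3.1]{Neuschel} extended the oscillatory asymptotics known in that case to all \(r\). With
\begin{equation}\label{rho}
x=\rho(\varphi)=\frac{(\sin(r+1)\varphi)^{r+1}}{\sin\varphi\,(\sin r\varphi)^r},\qquad 0<\varphi<\frac{\pi}{r+1},
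\end{equation}
his formula states that, as \(n\to\infty\),
\begin{align}\nonumber
F_n(n^rx)={}&\frac{2}{(2\pi)^{r/2}}\left(\frac{\sin r\varphi}{n\sin(r+1)\varphi}\right)^{\frac r2+|\nu|}\exp\left\{nr\frac{\sin(r+1)\varphi}{\sin r\varphi}\cos\varphi\right\}\left(-\frac{\sin r\varphi}{\sin\varphi}\right)^n\\ \label{PR1}
&\times\left\{\left(1-\frac{r\sin\varphi\cos(r+1)\varphi}{\sin r\varphi}\right)^2+\left(\frac{r\sin\varphi\sin(r+1)\varphi}{\sin r\varphi}\right)^2\right\}^{-1/4}\\ \nonumber
&\times\left\{\cos\left(n\left(r\frac{\sin(r+1)\varphi}{\sin r\varphi}\sin\varphi-(r+1)\varphi\right)+g(\varphi)\right)+o(1)\right\},
\end{align}
where
\begin{equation}\label{Shift}
g(\varphi)=-\left(\frac r2+|\nu|\right)\varphi-\frac12\arctan\left(\frac{-r\sin\varphi\sin(r+1)\varphi}{\sin r\varphi-r\sin\varphi\cos(r+1)\varphi}\right).
\end{equation}

The proof in \cite{Neuschel} applies a multivariate saddle point theorem to an integral over an \(r\)-dimensional torus. Most of the work goes into locating the global maxima of the modulus of the integrand \cite[Lemma 2.2]{Neuschel}. The torus is cut into slices, a constrained extremal problem is studied on each slice, the slices are compared, and the remaining function of one variable is maximized. Neuschel and Stivigny \cite{NS} rely on the same argument for products with a truncated unitary factor. Related results have been obtained by deforming contours in the plane. Liu, Wang and Zhang \cite{LWZ} treat the correlation kernel by means of integrals of gamma functions, which requires specially constructed contours and lengthy estimates along them. Campbell and Jalowy \cite{CJ} use free probability and a study of sublevel sets to obtain oscillatory asymptotics for Appell polynomials of Laguerre-P\'olya functions. Their formula involves the values of the generating entire function, so a derivation of (\ref{PR1}) along these lines would also need the asymptotics of \({}_0F_r\) in the complex plane.

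In Theorem \ref{PRA} we prove (\ref{PR1}) using only elementary estimates, the Gaussian integral and Stirling's formula for \(n!\). From \cite{Neuschel} we keep the parameterization (\ref{rho}), the associated saddle points and the plan of applying Laplace's method on a torus. The simplification comes from using one more variable of integration, so that the factor \(k!\) in \(\binom nk\) is treated like the factors \((k+\nu_j)!\). The logarithm of the modulus of the integrand is then a linear combination of cosines, and its distance from its maximum is a telescoping sum of squares. No extremal problem has to be solved. Moreover, the quadratic part of the phase is diagonal in fixed real coordinates, so we need no saddle point theorem, no determinants, and only principal square roots.

The argument also gives the remainder \(O(n^{-1/2})\), uniformly for \(\varphi\) in compact subintervals. Uniformity is stated without a detailed proof in \cite[Remark 3.2]{Neuschel}. We use it in Theorem \ref{WA} to recover the results of \cite{Neuschel} on the Fuss-Catalan distribution.

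\section{Auxiliary Results}

Throughout we write \(m=r+1\), and for \(t=(t_0,\ldots,t_r)\in\mathbb{R}^m\) we put \(s=t_0+\ldots+t_r\). We begin with the integral representation.

\begin{lemma}\label{Integral}
For \(a,b>0\) let
\[
p(t)=-a\sum_{j=0}^re^{it_j}+be^{is}+is,\qquad q(t)=\exp\bigg(-i\sum_{j=0}^r\nu_jt_j\bigg).
\]
Then for every \(n\in\mathbb{N}\)
\[
F_n\left(\frac{n^ra^m}{b}\right)=\frac{n!}{(2\pi)^m(-nb)^n(na)^{|\nu|}}\int\limits_{[-\pi,\pi]^m}e^{-np(t)}q(t)\,dt.
\]
\end{lemma}

\begin{proof}
We insert the uniformly convergent series
\[
\exp\left(-nbe^{is}-ins\right)=\sum_{k=-\infty}^n\frac{(-nb)^{n-k}}{(n-k)!}e^{-iks}
\]
and integrate termwise. In each term the variables separate, and the \(j\)-th factor is the integral of \(\exp(nae^{it_j})e^{-i(k+\nu_j)t_j}\) over \([-\pi,\pi]\). For \(k<0\) the factor with \(j=0\) vanishes. For \(k\geq0\) the \(j\)-th factor is \(2\pi(na)^{k+\nu_j}/(k+\nu_j)!\). Hence the integral equals
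\[
(2\pi)^m\sum_{k=0}^n\frac{(-nb)^{n-k}(na)^{mk+|\nu|}}{(n-k)!\,k!\,(k+\nu_1)!\cdots(k+\nu_r)!},
\]
and comparison with (\ref{DefF}) gives the statement.
\end{proof}

The second lemma is the only global information about \(p\) that we need. For \(0<\alpha<\pi\) and \(y\in\mathbb{R}\) let
\[
d_\alpha(y)=\frac{\cos\alpha-\cos y}{\sin\alpha}.
\]

\begin{lemma}\label{Inequality}
For \(0<\varphi<\pi/m\) and \(t\in\mathbb{R}^m\) we have
\[
d_\varphi(t_0)+\ldots+d_\varphi(t_r)\geq d_{m\varphi}(t_0+\ldots+t_r),
\]
with equality only if \(t\equiv\pm(\varphi,\ldots,\varphi)\) modulo \(2\pi\).
\end{lemma}

\begin{proof}
For \(\alpha,\beta>0\) with \(\alpha+\beta<\pi\) and real \(y,z\) we have
\begin{equation}\label{Square}
d_\alpha(y)+d_\beta(z)-d_{\alpha+\beta}(y+z)=\frac{\left|e^{-iy}\sin\beta+e^{iz}\sin\alpha-\sin(\alpha+\beta)\right|^2}{2\sin\alpha\,\sin\beta\,\sin(\alpha+\beta)}.
\end{equation}
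Indeed, once the square is expanded, each side is a constant plus
\[
\frac{\cos(y+z)}{\sin(\alpha+\beta)}-\frac{\cos y}{\sin\alpha}-\frac{\cos z}{\sin\beta},
\]
and both sides vanish at \((y,z)=\pm(\alpha,\beta)\). Modulo \(2\pi\) there are no other zeros, because the circles traced by \(e^{iz}\sin\alpha\) and by \(\sin(\alpha+\beta)-e^{-iy}\sin\beta\) have different centers and so meet at most twice.

Now we add the identities (\ref{Square}) with \((\alpha,\beta)=(k\varphi,\varphi)\) and \((y,z)=(t_0+\ldots+t_{k-1},t_k)\) for \(k=1,\ldots,r\). The left-hand sides telescope, which proves the inequality. In the case of equality we have \((t_0+\ldots+t_{k-1},t_k)\equiv\epsilon_k(k\varphi,\varphi)\) with signs \(\epsilon_k=\pm1\). For \(k<r\) this gives \(\epsilon_k(k+1)\varphi\equiv\epsilon_{k+1}(k+1)\varphi\). As \(0<(k+1)\varphi<\pi\), all the signs agree.
\end{proof}

\begin{remark}
Identity (\ref{Square}) is the classical square behind Wolstenholme's inequality for the angles of a triangle. Relatives with more angles occur in connection with the Erd\H{o}s-Mordell inequality for polygons \cite{GS} and with discrete Wirtinger inequalities \cite{Izmestiev}, and we claim no novelty for Lemma \ref{Inequality} as an inequality. The additional integration in Lemma \ref{Integral} corresponds to the standard Cauchy integral for Appell polynomials, which is also the starting point of \cite{CJ}.
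\end{remark}

\section{Main Results}

For \(0<\varphi<\pi/m\) we use the abbreviations
\[
a=\frac{\sin m\varphi}{\sin r\varphi},\qquad b=\frac{\sin\varphi}{\sin r\varphi},\qquad w=ae^{i\varphi},\qquad \lambda=m-rw,\qquad f(\varphi)=m\varphi-ra\sin\varphi.
\]
Then \(a,b>0\) and \(\rho(\varphi)=a^m/b\). From \(a\sin\varphi=b\sin m\varphi\) and \(a\cos\varphi-b\cos m\varphi=1\) we get
\begin{equation}\label{w}
w=1+be^{im\varphi},\qquad \lambda=1-rbe^{im\varphi}.
\end{equation}
Both numbers lie in the right half-plane: since \(\varphi<\pi/2\) and \(1/b=\sum_{j=1}^r\cos(m-2j)\varphi\), we have
\begin{equation}\label{Positive}
\Re w=a\cos\varphi>0,\qquad \Re\lambda=b\sum_{j=1}^r\big(\cos(m-2j)\varphi-\cos m\varphi\big)>0.
\end{equation}
Thus the second line of (\ref{PR1}) is \(|\lambda|^{-1/2}\), and the arctangent in (\ref{Shift}) is the principal argument of \(\lambda\). The following theorem is therefore formula (\ref{PR1}) with a uniform remainder.

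\begin{theorem}[Asymptotics of Plancherel-Rotach type]\label{PRA}
Let \(r\in\mathbb{N}\) and \(\nu_1,\ldots,\nu_r\in\mathbb{N}_0\) be fixed, and let \(K\) be a compact subinterval of \(\left(0,\frac{\pi}{r+1}\right)\). Then, uniformly for \(\varphi\in K\),
\begin{equation}\label{PR2}
F_n(n^r\rho(\varphi))=\frac{2\,e^{nra\cos\varphi}}{(2\pi)^{r/2}(na)^{\frac r2+|\nu|}(-b)^n|\lambda|^{1/2}}\left\{\cos\big(g(\varphi)-nf(\varphi)\big)+O(n^{-1/2})\right\},
\end{equation}
as \(n\to\infty\), where \(g(\varphi)=-\left(\frac r2+|\nu|\right)\varphi-\frac12\arg\lambda\) is the phase shift (\ref{Shift}).
\end{theorem}

\begin{proof}
All constants below depend only on \(r\), the \(\nu_j\) and \(K\). Replacing \(t\) by \(-t\) conjugates the integrand in Lemma \ref{Integral}. With \(E=[0,\pi]\times[-\pi,\pi]^r\) we therefore have
\begin{equation}\label{Half}
F_n(n^r\rho(\varphi))=\frac{2\,n!}{(2\pi)^m(-nb)^n(na)^{|\nu|}}\,\Re\int\limits_Ee^{-np(t)}q(t)\,dt.
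\end{equation}
We write \(t=t^\ast+u\), where \(t^\ast=(\varphi,\ldots,\varphi)\), and put \(\sigma=u_0+\ldots+u_r\). By (\ref{w}) we have \(-p(t^\ast)=1+rw-im\varphi\) and
\[
P(u):=p(t)-p(t^\ast)=w\sum_{j=0}^r(1-e^{iu_j})+(1-w)(1-e^{i\sigma})+i\sigma.
\]
The linear terms cancel, so \(P(u)=Q(u)+O(|u|^3)\) with
\begin{equation}\label{Q}
2Q(u)=w|u|^2+(1-w)\sigma^2=\lambda v_0^2+w(v_1^2+\ldots+v_r^2).
\end{equation}
Here \(v_0,\ldots,v_r\) are orthonormal coordinates on \(\mathbb{R}^m\) with \(v_0=\sigma/\sqrt m\).

There is a \(\delta>0\) such that
\begin{equation}\label{Bound}
\Re Q(u)\geq\delta|u|^2\quad(u\in\mathbb{R}^m),\qquad \Re P(u)\geq\delta|u|^2\quad(u\in E-t^\ast).
\end{equation}
For \(Q\), and hence for \(P\) on a small ball \(|u|\leq\eta\), this follows from (\ref{Positive}) and (\ref{Q}). Furthermore, \(a\sin\varphi=b\sin m\varphi\) gives
\[
\Re P(u)=a\sin\varphi\,\bigg(\sum_{j=0}^rd_\varphi(t_j)-d_{m\varphi}(s)\bigg).
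\]
The only point of \(E\) congruent to \(\pm t^\ast\) is \(t^\ast\). By Lemma \ref{Inequality}, \(\Re P\) thus has a positive lower bound on the compact set of all \((\varphi,t)\in K\times E\) with \(|t-t^\ast|\geq\eta\). This proves (\ref{Bound}).

We have \(q(t)=q(t^\ast)q(u)\), \(|q(u)|=1\) and \(q(u)=1+O(|u|)\). From (\ref{Bound}) and the inequality \(|e^A-e^B|\leq|A-B|\,e^{\max(\Re A,\Re B)}\) we obtain on \(E-t^\ast\)
\[
\left|e^{-nP(u)}q(u)-e^{-nQ(u)}\right|\leq C\left(n|u|^3+|u|\right)e^{-n\delta|u|^2}.
\]
The integral of the right-hand side over \(\mathbb{R}^m\) is \(O(n^{-(m+1)/2})\). Since \(E-t^\ast\) contains the ball \(|u|\leq\min K\), the integral of \(e^{-nQ}\) over its complement is exponentially small. By (\ref{Q}), the integral of \(e^{-nQ}\) over \(\mathbb{R}^m\) is a product of \(m\) integrals
\[
\int\limits_{\mathbb{R}}e^{-ncv^2/2}\,dv=\sqrt{\frac{2\pi}{n|c|}}\;e^{-\frac i2\arg c},\qquad |\arg c|<\frac\pi2,
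\]
one with \(c=\lambda\) and \(r\) with \(c=w\). Using \(q(t^\ast)=e^{-i|\nu|\varphi}\) and \(-p(t^\ast)=1+ra\cos\varphi-if(\varphi)\), we arrive at
\[
\int\limits_Ee^{-np(t)}q(t)\,dt=\left(\frac{2\pi}{n}\right)^{m/2}\frac{e^{n+nra\cos\varphi}}{a^{r/2}|\lambda|^{1/2}}\left\{e^{i(g(\varphi)-nf(\varphi))}+O(n^{-1/2})\right\}.
\]
Inserting this and \(n!=\sqrt{2\pi n}\,(n/e)^n(1+O(1/n))\) into (\ref{Half}) yields (\ref{PR2}).
\end{proof}

\begin{remark}
The form of \(P\) has a probabilistic explanation. If \(w\) were a number in \((0,1)\), then \(e^{-nP}\) would be the characteristic function of the vector \((N_j+L-n)_{j=0}^r\), where \(N_0,\ldots,N_r,L\) are independent Poisson variables with means \(nw,\ldots,nw,n(1-w)\). The last part of the proof is the usual proof of a local limit theorem (see \cite{RS} for complex weights). Lemma \ref{Inequality} is what makes it work for our complex value of \(w\).
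\end{remark}

We close with the application to the zeros, which is the content of \cite[Theorems 3.2 and 3.3]{Neuschel}. The Fuss-Catalan distribution of order \(r\) is the unique compactly supported probability measure on \(\mathbb{R}\) with moments \(\frac{1}{rk+1}\binom{mk}{k}\), \(k\in\mathbb{N}_0\). The trigonometric form of its density is also due to Biane and to Haagerup and M\"oller \cite{HM}; see \cite{FL} for an account.

\begin{theorem}[Asymptotic zero distribution]\label{WA}
Let \(r\in\mathbb{N}\) and \(\nu_1,\ldots,\nu_r\in\mathbb{N}_0\) be fixed. Then the normalized zero counting measures \(\mu_n\) of the polynomials \(F_n(n^rx)\) converge weakly to the Fuss-Catalan distribution of order \(r\). Its support is \([0,m^m/r^r]\), and its distribution function \(V\) satisfies
\begin{equation}\label{V}
V(\rho(\varphi))=1-\frac{f(\varphi)}{\pi},\qquad V'(\rho(\varphi))=\frac{(\sin\varphi)^2(\sin r\varphi)^{r-1}}{\pi(\sin(r+1)\varphi)^r},\qquad 0<\varphi<\frac{\pi}{r+1}.
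\end{equation}
\end{theorem}

\begin{proof}
By (\ref{w}) we have \(\rho=w^m/(w-1)\) and \(f=\Im\big(\log(w-1)-rw\big)\). Logarithmic differentiation of the first relation with respect to \(\varphi\) gives
\begin{equation}\label{Derivative}
-w\frac{\rho'}{\rho}=\frac{\lambda w'}{w-1}=\left(\frac{1}{w-1}-r\right)w'.
\end{equation}
Here \(\lambda\neq0\), and \(w'\neq0\) because \(\arg w=\varphi\). So \(\rho'\) has no zero on \((0,\pi/m)\), and \(\rho\) decreases from \(m^m/r^r\) to \(0\). Taking imaginary parts in (\ref{Derivative}) shows that \(f'=-a\sin\varphi\,\rho'/\rho>0\), so \(f\) increases from \(0\) to \(\pi\). The image \(\mu\) of \(f'(\varphi)\,d\varphi/\pi\) under \(\rho\) is thus a probability measure with support \([0,m^m/r^r]\) and density \(a\sin\varphi/(\pi\rho)\). Its distribution function satisfies (\ref{V}).

As \(\varphi\) runs through \([-\pi/m,\pi/m]\), the point \(w=1+be^{im\varphi}\) describes a closed curve which is symmetric about the real axis and winds once around \(1\). For \(k\geq1\), the residue computation familiar from Lagrange inversion gives
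\begin{align*}
\int x^k\,d\mu(x)&=\frac{1}{2\pi i}\oint\frac{w^{mk}}{(w-1)^k}\left(\frac{1}{w-1}-r\right)dw\\
&=\binom{mk}{k}-r\binom{mk}{k-1}=\frac{1}{rk+1}\binom{mk}{k}.
\end{align*}
Hence \(\mu\) is the Fuss-Catalan distribution.

Finally, let \(K\subset(0,\pi/m)\) be a compact interval and \(J=\rho(K)\). For large \(n\) the function \(nf-g\) increases on \(K\) and passes through \(n\mu(J)+O(1)\) consecutive multiples of \(\pi\). By (\ref{PR2}), the polynomial alternates in sign at the corresponding points, so that \(\liminf\mu_n(J)\geq\mu(J)\). If \(U\subset\mathbb{C}\) is open, then \(U\cap(0,m^m/r^r)\) is exhausted by finite disjoint unions of such intervals \(J\). Therefore \(\liminf\mu_n(U)\geq\mu(U)\), and weak convergence follows from the Portmanteau theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIK} G. Akemann, J. Ipsen, M. Kieburg, Products of rectangular random matrices: singular values and progressive scattering, Phys. Rev. E 88 (2013) 052118.

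\bibitem{CJ} A. Campbell, J. Jalowy, P\'olya-Schur problems and free probability, preprint arXiv:2605.31356.

\bibitem{FL} P. Forrester, D.-Z. Liu, Raney distributions and random matrix theory, arXiv:1404.5759.

\bibitem{GS} S. Gueron, I. Shafrir, A weighted Erd\H{o}s-Mordell inequality for polygons, Amer. Math. Monthly 112 (2005) 257--264.

\bibitem{HM} U. Haagerup, S. M\"oller, The law of large numbers for the free multiplicative convolution, arXiv:1211.4457.

\bibitem{Izmestiev} I. Izmestiev, A general discrete Wirtinger inequality and spectra of discrete Laplacians, arXiv:1502.03186.

\bibitem{KZ} A. Kuijlaars, L. Zhang, Singular values of products of Ginibre random matrices, multiple orthogonal polynomials and hard edge scaling limits, arXiv:1308.1003.

\bibitem{LWZ} D.-Z. Liu, D. Wang, L. Zhang, Bulk and soft-edge universality for singular values of products of Ginibre random matrices, arXiv:1412.6777.

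\bibitem{Neuschel} T. Neuschel, Plancherel-Rotach formulae for average characteristic polynomials of products of Ginibre random matrices and the Fuss-Catalan distribution, arXiv:1311.0365.

\bibitem{NS} T. Neuschel, D. Stivigny, Asymptotics for characteristic polynomials of Wishart type products of complex Gaussian and truncated unitary random matrices, arXiv:1407.2755.

\bibitem{RS} E. Randles, L. Saloff-Coste, Convolution powers of complex functions on \(\mathbb{Z}^d\), arXiv:1507.03501.

\end{thebibliography}
\end{document}
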